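# Sharp Hölder Error Bounds for Monotone Affine Variational Inequality Problems with Convex Polynomial Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate the error of a feasible point of a solvable variational inequality problem by the optimal value of its trust region subproblem, without strong monotonicity and without a constraint qualification. Let the mapping be a monotone affine mapping plus the gradient of a convex polynomial of degree at most $d_0$, where $d_0\ge2$ is even, and let the constraints be convex polynomials of degrees $d_1,\dots,d_m\ge 1$. Then an error bound holds on bounded sets with exponent $1/(d_0d_1\cdots d_m-1)$. This exponent does not depend on the dimension and cannot be improved. For monotone affine mappings, convex quadratic constraints and a unique solution, we find all numbers that occur as the best exponent of the residual. They are the fractions $p/q\in(0,1]$ such that every residue of $2^jp$ modulo $p+q$ is zero or lies in $[p,q]$. The six largest are $1,\frac12,\frac13,\frac14,\frac3{13},\frac3{14}$.

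**Keywords:** variational inequality, optimal value function, monotone mapping, Hölder error bound, convex polynomial.

## 1. Introduction and symbols

Variational inequalities describe equilibria in games, networks and mechanics, and they contain convex programs as the symmetric case [1]. Error bounds for them give stopping rules and rates of convergence. The exponent of the bound decides which rate can be obtained.

Let $F:\mathbb R^n\to\mathbb R^n$ be continuous and monotone, let $c_1,\dots,c_m$ be convex and continuously differentiable, and put
$$S=\{x\in\mathbb R^n\mid c_i(x)\le0,\ i=1,\dots,m\}.$$
The variational inequality problem (*VIP*) asks for $x^*\in S$ with $\langle F(x^*),x-x^*\rangle\ge0$ for all $x\in S$. Its solution set $S^*$ is closed and convex, and we always assume that it is nonempty. For $x\in S$ the error and the residual are
$$e(x)=\operatorname{dist}(x,S^*),\qquad r(x)=\operatorname{dist}\big(0,F(x)+\mathcal N_S(x)\big),$$
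where $\mathcal N_S$ is the normal cone.

The trust region subproblem at $x$ uses the polyhedron
$$S(x)=\{y\mid c_i(x)+\langle\nabla c_i(x),y-x\rangle\le0,\ i=1,\dots,m\}\supseteq S$$
and a symmetric matrix $B(x)$ with eigenvalues in a fixed interval $[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$. Its optimal value is
$$\Phi(x,\Delta)=\max_{y\in S(x),\ \|y-x\|\le\Delta}\Big\{\langle F(x),x-y\rangle-\tfrac12\langle B(x)(y-x),y-x\rangle\Big\}.$$
Without the ball this is the merit function of Taji and Fukushima [2]. Zhao and Huang [3] proved that $e(x)$ is at most a constant multiple of
$$R(x,\Delta)=\Phi(x,\Delta)^{1/2}+\Phi(x,\Delta)/\Delta$$
when $F$ is strongly monotone at a KKT point and $F$ and the $\nabla c_i$ are Lipschitz at that point. We ask what replaces this estimate when strong monotonicity fails.

For polyhedral $S$, local Lipschitz bounds are classical for affine mappings [4,5] and for strongly monotone mappings composed with a linear map [6]. For convex quadratic inequalities, Wang and Pang [7] obtained exponents that are powers of $1/2$. Their theorem applies to convex quadratically constrained programs, whose solution sets are level sets of the objective. A nonsymmetric *VIP* has no objective. The bounds for convex polynomial systems in [8,9] have exponents that deteriorate with the dimension. So do those of Dinh and Pham [10] for polynomial variational inequalities, which do not require monotonicity.

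We write $a\lesssim b$ if $a\le Cb$, where $C$ may depend on the problem and on the bounded set and base point under consideration, but not on $x$, $\Delta$ or a small parameter. We write $a\asymp b$ if $a\lesssim b\lesssim a$. The *VIP* **admits the exponent** $\theta\in(0,1]$ if $e(x)\lesssim r(x)^\theta$ on every bounded subset of $S$.

Our hypothesis is a version of the two conditions of [3], taken modulo a subspace. Let $V$ be a subspace, $U$ the orthogonal projector onto $V^\perp$, and $d\ge2$. A mapping $G$ has **order $d$ modulo $V$** if, for every $\bar x$, on every bounded set of points $x$,
$$\langle G(x)-G(\bar x),x-\bar x\rangle\gtrsim\|U(x-\bar x)\|^d,\qquad \|G(x)-G(\bar x)\|\lesssim\|U(x-\bar x)\|.\tag{1}$$

**(H)** $F(x)=Kx+G(x)$, where $K$ is skew-symmetric and $G$ has order $d_0$ modulo $V_0$. For each nonaffine $c_i$, the gradient $\nabla c_i$ has order $d_i$ modulo $V_i$.

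The projectors are denoted by $U_i$, and $V_i=\mathbb R^n$ for affine $c_i$. Let $\pi_k$ be the product of the $k$ largest orders of nonaffine constraints, or of all of them if there are fewer than $k$. An empty product is $1$. Put
$$N=d_0\,\pi_k,\qquad k=\dim V_0 .$$

In Section 3 we show that (H) holds for the polynomial data of the abstract, and that under (H) the sharp exponent is $1/(N-1)$. A strongly monotone Lipschitz mapping has $k=0$ and $N=2$, which gives the exponent $1$ of [3]. In Section 4 we determine all best exponents for affine $F$, quadratic constraints and a unique solution.

We use two standard facts. The first is Hoffman's bound [11]: the distance to a nonempty polyhedron is at most a constant times the violation of a linear system defining it. The second concerns *Slater's condition*, by which we mean that some $x^\circ\in S$ satisfies all nonaffine constraints strictly. Under this condition [12, Theorem 28.2],
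$$\mathcal N_S(x)=\Big\{\sum\lambda_i\nabla c_i(x)\ \Big|\ \lambda_i\ge0,\ \lambda_ic_i(x)=0\Big\}.\tag{2}$$

## 2. Properties of the optimal value function

This section transfers error bounds between $r$ and $\Phi$. It does not use (H).

**Lemma 1** Suppose the *VIP* admits the exponent $\theta$. For $x$ in a bounded subset of $S$ with $e=e(x)>0$, there is $\hat x\in S$ such that $e/2\le\|x-\hat x\|\le e$ and
$$\langle F(x),x-\hat x\rangle\ge\langle F(\hat x),x-\hat x\rangle\gtrsim e^{1+1/\theta}.$$

*Proof.* For $\mu>0$ let $\hat x\in S$ solve the strongly monotone problem
$$\langle F(\hat x)+\mu(\hat x-x),y-\hat x\rangle\ge0\qquad(y\in S).\tag{3}$$
Let $\bar x$ be the solution of the *VIP* nearest to $x$. Monotonicity gives $\langle F(\hat x),\hat x-\bar x\rangle\ge0$. Hence (3) gives $\langle\hat x-x,\bar x-\hat x\rangle\ge0$, and so $\|x-\hat x\|\le e$.

Thus $\hat x$ stays in a bounded set, $r(\hat x)\le\mu e$, and $e(\hat x)\le C(\mu e)^\theta$. Choose $\mu$ with $C(\mu e)^\theta=e/2$. Then $\|x-\hat x\|\ge e/2$, and (3) with $y=x$ gives
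$$\langle F(\hat x),x-\hat x\rangle\ge\mu e^2/4\asymp e^{1+1/\theta}.$$
The remaining inequality is monotonicity. ∎

**Theorem 1** Let $\theta\in(0,1]$.

1) If the *VIP* admits $\theta$, then $e(x)\lesssim R(x,\Delta)^\theta$ on bounded subsets of $S$, uniformly in $\Delta>0$.

2) Under Slater's condition, $R(x,\Delta)\lesssim r(x)$, and so the converse of 1) holds.

*Proof.* 1) Let $e=e(x)>0$, take $\hat x$ from Lemma 1, and put $u=(\hat x-x)/\|\hat x-x\|$. Then $-\langle F(x),u\rangle\ge\beta:=ce^{1/\theta}$ for a constant $c>0$. Since $e$ is bounded and $\theta\le1$, we can take $c$ so small that $\beta/\lambda_{\max}\le e/2$.

For $\tau=\min\{\Delta,\beta/\lambda_{\max}\}$ the point $x+\tau u$ lies in $S\subseteq S(x)$. Therefore
$$\Phi(x,\Delta)\ge\beta\tau-\lambda_{\max}\tau^2/2\ge\beta\tau/2.$$
So $\beta\le2\Phi/\Delta$ or $\beta^2\le2\lambda_{\max}\Phi$.

2) By (2), $\langle F(x),x-y\rangle\le r(x)\|x-y\|$ for all $y\in S(x)$. Hence $\Phi\le\Delta\, r(x)$ and $\Phi\le r(x)^2/(2\lambda_{\min})$. ∎

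The restriction to bounded sets is necessary. For $F\equiv1$ on $S=[0,\infty)$, the function $R$ is bounded and $e$ is not. When $S$ is bounded, our bounds are global.

## 3. A sharp error bound

We first verify (H) for polynomial data. One-variable estimates of the kind used here appear in [13].

**Lemma 2** The gradient of a convex polynomial $c$ of degree at most $d$, where $d\ge2$, has order $d$ modulo some subspace.

*Proof.* Fix $\bar x$ and put $D(z)=c(\bar x+z)-c(\bar x)-\langle\nabla c(\bar x),z\rangle\ge0$. The zero set $V$ of $D$ is convex and contains $0$. A polynomial vanishing on a segment vanishes on its line, so $V$ is a subspace.

A finite convex function that is constant on a line is constant on each parallel line. Hence $D(z)=D(Uz)$, which gives the second inequality of (1). It also shows that $V=\{u\mid\langle\nabla c(\cdot),u\rangle\text{ is constant}\}$, so $V$ does not depend on $\bar x$.

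For a unit vector $u\in V^\perp$, the polynomial $p(\tau)=D(\tau u)$ is nonnegative and nondecreasing for $\tau\ge0$, and $p(1)\gtrsim1$ by compactness. Let $0<\tau\le1$. By equivalence of norms, the coefficients of $s\mapsto p(\tau s)$ are $O(p(\tau))$, with a constant depending only on $d$. Evaluation at $s=1/\tau$ gives $p(1)\lesssim\tau^{-d}p(\tau)$. Thus $\langle\nabla D(z),z\rangle\ge D(z)\gtrsim\|Uz\|^d$ on bounded sets. ∎

A monotone affine mapping is the sum of a skew-symmetric linear mapping and the gradient of a convex quadratic. So the data of the abstract satisfy (H), with $N\le d_0d_1\cdots d_m$. Also, by integration, a convex $C^2$ function whose Hessian has a constant kernel has a gradient of order $2$. This covers the log-sum-exp constraints of geometric programming.

From now on we assume (H). At a base point $\bar x$, write $D_i(z)=c_i(\bar x+z)-c_i(\bar x)-\langle\nabla c_i(\bar x),z\rangle$. For nonaffine $c_i$ and bounded $z$,
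$$D_i(z)\gtrsim\|U_iz\|^{d_i},\qquad\|\nabla D_i(z)\|\lesssim\|U_iz\|,\qquad\langle\nabla D_i(z),z\rangle-D_i(z)\gtrsim\|\nabla D_i(z)\|^2.\tag{4}$$
The first two follow from (1), the first by integration. They show that $D_i$ vanishes exactly on $V_i$ and that $D_i(y)\lesssim\|y\|^2$. For the third, convexity gives
$$\langle\nabla D_i(z),z\rangle-D_i(z)\ge\langle\nabla D_i(z),y\rangle-D_i(y),$$
and we take for $y$ a small fixed multiple of $\nabla D_i(z)$.

**Lemma 3**

1) Let $\Omega\subseteq S$ be convex, let $\bar x$ be in its relative interior, and let $c_i(\bar x)=0$. Then $x-\bar x\in V_i$ and $\langle\nabla c_i(\bar x),x-\bar x\rangle=0$ for all $x\in\Omega$.

2) Some nonaffine constraints can be replaced by affine ones so that $S$ is unchanged and Slater's condition holds.

3) Under Slater's condition, let $x$ range over a bounded subset of $S$, and let $v$ be the shortest vector in $F(x)+\mathcal N_S(x)$. There are bounded multipliers $\lambda\ge0$ with
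$$v=F(x)+\sum\lambda_i\nabla c_i(x),\qquad\lambda_ic_i(x)=0.\tag{5}$$

*Proof.* 1) The convex function $c_i$ attains its maximum over $\Omega$ at a relative interior point, so it vanishes on $\Omega$. Hence $\langle\nabla c_i(\bar x),x-\bar x\rangle=0$ and $D_i(x-\bar x)=0$.

2) Apply 1) with $\Omega=S$. Replace each nonaffine constraint active at $\bar x$ by the linear equations in 1). They hold on $S$ and imply $c_i(x)=0$.

3) We have $\|v\|\le\|F(x)\|$, and (2) gives (5). By convexity,
$$\langle v-F(x),x-x^\circ\rangle\ge\sum\lambda_i|c_i(x^\circ)|,$$
which bounds the multipliers of the nonaffine constraints. The affine constraints then contribute a bounded vector. By Carathéodory's theorem it can be represented with linearly independent gradients, and so with bounded coefficients. ∎

The replacement in 2) changes neither $e$ nor $r$, and it does not increase $N$. We may therefore assume Slater's condition when comparing $e$ with $r$.

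The next lemma follows the reduction scheme of Wang and Pang [7].

**Lemma 4** Let $P$ be a polyhedron contained in an affine subspace $A$ of dimension at most $l$, and let $S\cap P\ne\emptyset$. On bounded subsets of $\mathbb R^n$,
$$\operatorname{dist}(x,S\cap P)^{\pi_l}\lesssim\delta:=\operatorname{dist}(x,P)+\sum\max\{c_i(x),0\}.$$

*Proof.* We use induction on the number of nonaffine constraints. By Hoffman's bound we may move the affine constraints into $P$. Fix a base point $\bar x\in S\cap P$, and let $y$ be the projection of $x$ on $P$. Then $\|x-y\|\lesssim\delta$ and $c_i(y)\lesssim\delta$.

Suppose some point of $P$ satisfies all remaining constraints strictly, as is the case when none remain. Moving $y$ towards it by a distance $O(\delta)$ gives a point of $S\cap P$, and we are done.

Otherwise there are $\mu_i\ge0$, not all zero, with $\sum\mu_ic_i\ge0$ on $P$ [12, Theorem 21.1]. The point $\bar x$ minimizes this function on $P$, with value $0$. By the first order condition,
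$$\sum\mu_iD_i(z-\bar x)\le\sum\mu_ic_i(z)\qquad(z\in P).$$
Choose $j$ with $\mu_j>0$. By (4), $S\cap P\subseteq\bar x+V_j$ and $\|U_j(y-\bar x)\|^{d_j}\lesssim\delta$.

Replace $c_j$ by its linearization at $\bar x$. This is a minorant of $c_j$ which agrees with $c_j$ on $\bar x+V_j$. If $A\subseteq\bar x+V_j$, apply the induction hypothesis to $P$. If not, $P'=P\cap(\bar x+V_j)$ lies in an affine subspace of dimension at most $l-1$, and Hoffman's bound gives $\operatorname{dist}(x,P')\lesssim\delta^{1/d_j}$. Apply the induction hypothesis to $P'$. ∎

We now attach a polyhedron to the *VIP*, in the spirit of the treatment of monotone linear complementarity problems in [14]. Assume Slater's condition. Fix a KKT pair $(x^*,\lambda^*)$, that is, a solution of (5) with $x^*\in S$, $\lambda^*\ge 0$ and $v=0$. Translate so that $x^*=0$, and use $0$ as the base point. Put
$$g_i=\nabla c_i(0),\qquad s_i(x)=-c_i(0)-\langle g_i,x\rangle,\qquad\sigma(x,\lambda)=\sum\lambda_i^*s_i(x)+\sum\lambda_i|c_i(0)|.$$
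Note that $s_i\ge D_i\ge0$ on $S$. Define
$$Q=\Big\{(y,\mu)\ \Big|\ \mu\ge0,\ \ s_i(y)\ge0\ \ \forall i,\ \ \sigma(y,\mu)=0,\ \ U_0y=0,\ \ Ky+\sum(\mu_i-\lambda_i^*)g_i=0\Big\}.$$
This polyhedron contains $(0,\lambda^*)$. Let $P\subseteq V_0$ be its projection on the variable $y$. We call a constraint index $i$ *essential* if $V_0\not\subseteq V_i$.

**Lemma 5** We have $S^*=S\cap P$. Moreover, let $x,v,\lambda$ be as in Lemma 3, and put $r=r(x)$ and $w_i=\lambda_i\nabla D_i(x)$. Then
$$\|U_0x\|^{d_0}\lesssim r\|x\|,\qquad\sigma(x,\lambda)\le r\|x\|,\qquad\|w_i\|^2\lesssim\lambda_i\,r\|x\|,\tag{6}$$
$$\operatorname{dist}((x,\lambda),Q)\lesssim\delta:=r+\|U_0x\|+\sum_{i\text{ essential}}\|w_i\|.\tag{7}$$

*Proof.* Since $G(0)=F(0)=-\sum\lambda_i^*g_i$, equation (5) reads
$$v=Kx+G(x)-G(0)+\sum(\lambda_i-\lambda_i^*)g_i+\sum w_i.\tag{8}$$
Multiply by $x$ and use $\lambda_ic_i(x)=\lambda_i^*c_i(0)=0$. This gives
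$$\langle v,x\rangle=\langle G(x)-G(0),x\rangle+\sigma(x,\lambda)+\sum\lambda_i\big[\langle\nabla D_i(x),x\rangle-D_i(x)\big].$$
All terms on the right are nonnegative, so (6) follows from (1) and (4).

We have $\|G(x)-G(0)\|\lesssim\|U_0x\|$. For inessential $i$ we also have $\|w_i\|\lesssim\|U_ix\|\le\|U_0x\|$. Thus (7) follows from (6), (8) and Hoffman's bound. Taking $r=0$ gives $S^*\subseteq P$.

Conversely, let $(y,\mu)\in Q$. Then $\lambda_i^*s_i(y)=\mu_ic_i(0)=0$ for all $i$, and $F(y)=F(0)+Ky=-\sum\mu_ig_i$. Hence
$$\langle F(y),y\rangle=\sum\lambda_i^*s_i(y)=0,\qquad\langle F(y),z\rangle=\sum\mu_is_i(z)\quad(z\in\mathbb R^n).\tag{9}$$
The last sum is nonnegative for $z\in S$. So $y\in S^*$ whenever $y\in S$. ∎

Lemmas 4 and 5 already give the exponent $1/N$. The sharp exponent needs an estimate of the multipliers.

**Theorem 2** Suppose (H) holds and $S^*\ne\emptyset$. Then the *VIP* admits the exponent $1/(N-1)$. Consequently, for each bounded set $X$ there is $\eta>0$ such that, for all $x\in S\cap X$ and $\Delta>0$,
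$$\operatorname{dist}(x,S^*)\le\eta\Big(\Phi(x,\Delta)^{1/2}+\frac{\Phi(x,\Delta)}{\Delta}\Big)^{1/(N-1)}.$$

*Proof.* By Theorem 1 it suffices to show $e^{N-1}\lesssim r$, where $e=e(x)$ and $r=r(x)$. For this we may assume Slater's condition. Both $e$ and $r$ are bounded.

*Case 1: some KKT pair has $\lambda_j^*>0$ for an essential $j$.* Use this pair in Lemma 5. By (6), $\delta\lesssim r^{1/d_0}$ and $\|U_jx\|^{d_j}\lesssim s_j(x)\lesssim r$. So $P'=P\cap V_j$ satisfies
$$\operatorname{dist}(x,P')\lesssim r^{1/\max\{d_0,d_j\}}.$$
It lies in $V_0\cap V_j$, which has dimension at most $k-1$, and $0\in S\cap P'\subseteq S^*$.

Apply Lemma 4 to $P'$, with $c_j$ replaced by its linearization at $0$. We obtain $e^{N'}\lesssim r$, where
$$N'\le\max\{d_0,d_j\}\,\pi_k/d_j\le N/2\le N-1 .$$

*Case 2: in every KKT pair all essential multipliers vanish.* Choose $x^*=0$ in the relative interior of $S^*$, and let $J=\{i\mid c_i(0)=0\}$. By Lemmas 3 and 5, $S^*\subseteq V_i$ for $i\in J\cup\{0\}$. Hence
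$$\|U_ix\|\le e\qquad(i\in J\cup\{0\}).\tag{10}$$
So $\|w_i\|\lesssim e$ for $i\in J$. For $i\notin J$, the bound on $\sigma$ in (6) gives $\|w_i\|\lesssim\lambda_i\lesssim r$. Therefore $\delta\lesssim r+e$.

Let $Q'=\{(y,\mu)\in Q\mid U_iy=0\ \ \forall i\in J\}$. We claim that for $(y,\mu)\in Q'$ and small $\tau>0$, the pair $(\tau y,(1-\tau)\lambda^*+\tau\mu)$ is a KKT pair. The constraints outside $J$ stay inactive and have zero multipliers. For $i\in J$ we have $c_i(\tau y)=-\tau s_i(y)\le0$ and $\nabla c_i(\tau y)=g_i$. Stationarity follows from the equations of $Q$. Complementarity follows from (9) with $z=y$. This proves the claim.

Thus the essential components of $\mu$ vanish on $Q'$. By (7), (10) and Hoffman's bound,
$$\lambda_i\le\operatorname{dist}((x,\lambda),Q')\lesssim r+e\qquad(i\text{ essential}).$$
If $r\ge e$ there is nothing to prove. If $r<e$, then (6) now gives $\|w_i\|^2\lesssim re$ for essential $i$.

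Let $\bar x\in S^*\subseteq V_0$ be nearest to $x$. By (1), $G$ is constant on the cosets of $V_0$. Together with the monotonicity of $\mathcal N_S$ this gives
$$\|U_0x\|^{d_0}\lesssim\langle G(x-\bar x)-G(0),x-\bar x\rangle=\langle F(x)-F(\bar x),x-\bar x\rangle\le re .$$
Hence $\operatorname{dist}(x,P)\lesssim\delta\lesssim(re)^{1/d_0}$. Lemma 4 gives $e^{\pi_k}\lesssim(re)^{1/d_0}$, that is, $e^{N-1}\lesssim r$. ∎

Sharpness follows from a chain of constraints, a familiar device in the theory of error bounds.

**Theorem 3** Let $d_0,\dots,d_k\ge2$ be even. On $\mathbb R^{k+1}$ put
$$F(x)=(x_0^{d_0-1},0,\dots,0),\qquad c_i(x)=x_i^{d_i}-x_{i-1}\quad(i=1,\dots,k).$$
Then (H) holds with $N=d_0\cdots d_k$, and neither conclusion of Theorem 2 holds with a larger exponent.

*Proof.* Slater's condition holds, $\dim V_0=k$, and $S^*=\{0\}$. Take $x_k=\tau>0$ and $x_{i-1}=x_i^{d_i}$, so that all constraints are active. Put $\lambda_1=x_0^{d_0-1}$ and $\lambda_{i+1}=d_i\lambda_ix_i^{d_i-1}$.

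All components of $F(x)+\sum_{i\le k}\lambda_i\nabla c_i(x)$ vanish except the last, which is $\lambda_{k+1}=d_1\cdots d_k\,\tau^{N-1}$. So $R\lesssim r\lesssim\tau^{N-1}$ by Theorem 1, while $e\ge\tau$. Let $\tau\to0$. ∎

## 4. All exponents for quadratic constraints

In this section $F(x)=Mx+F(0)$ is monotone, the $c_i$ are convex polynomials of degree at most two, and the solution is unique. We place it at $0$.

Such a problem has a largest admitted exponent, which we call its **best exponent**. Indeed, suppose $S\neq\{0\}$. The function $\tau\mapsto\inf\{r(x)\mid x\in S,\ \|x\|=\tau\}$ is semialgebraic, and it is positive by Theorem 2. By the growth dichotomy for semialgebraic functions [15], it is $\asymp\tau^\gamma$ as $\tau\to0$, with $\gamma$ rational. The best exponent is then $\theta=1/\max\{1,\gamma\}$. Under Slater's condition it is also the best exponent for $R(x,\Delta)$, by Theorem 1.

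It is convenient to use $t=\theta/(1+\theta)\in(0,\frac12]$, so that $1+1/\theta=1/t$. Let $t_j$ be the fractional part of $2^jt$. The deciding condition is
$$t_j\in\{0\}\cup[t,1-t]\qquad\text{for all }j\ge0.\tag{11}$$
Apart from the value $0$, this condition is known from the iteration of unimodal maps and from unique expansions in non-integer bases [16].

The next proof passes to logarithmic limits, as in tropical convexity [17]. If (11) fails, the orders of magnitude along a worst sequence can be shifted to produce a still worse one.

**Lemma 6** The best exponent satisfies (11). If $M$ is symmetric, then $t$ is a power of $1/2$.

*Proof.* Let $t<1/2$, since otherwise both claims are clear. By Lemma 3 we may assume Slater's condition.

*Step 1: levels.* Choose $x^\nu\to0$ in $S\setminus\{0\}$ with $r(x^\nu)\asymp\|x^\nu\|^{1/\theta}$, and put $\varepsilon_\nu=r(x^\nu)\|x^\nu\|$. Then $\|x^\nu\|\asymp\varepsilon_\nu^t$ and $r(x^\nu)\asymp\varepsilon_\nu^{1-t}$. For large $\nu$, only constraints active at $0$ can be active at $x^\nu$. Let $i$ range over these constraints, and write
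$$D_i(x)=\tfrac12\langle H_ix,x\rangle,\qquad M_s=\tfrac12(M+M^T).$$

Let $\mathcal C$ be the polyhedral cone of vectors $z=(x,\lambda,w,v,\kappa)$ with
$$\kappa\ge0,\quad\lambda\ge0,\quad s_i(x)\ge0,\quad w_i\in\operatorname{range}H_i,\quad v=Mx+\kappa F(0)+\sum(\lambda_ig_i+w_i).$$
The quantities of Lemma 5 at $x^\nu$, with $\kappa=1$, form a bounded sequence $z^\nu$ in $\mathcal C$. We call the following linear functions of $z$ *blocks*:
$$x,\quad v,\quad\kappa,\quad\lambda_i,\quad w_i,\quad s_i(x),\quad H_ix,\quad M_sx,\quad\sigma=\langle F(0),x\rangle .$$
After passing to a subsequence, every block $L$ has a *level*
$$\ell(L)=\lim_{\nu\to\infty}\min\Big\{1,\frac{\log\|Lz^\nu\|}{\log\varepsilon_\nu}\Big\}\in[0,1],$$
where $\log 0=-\infty$. From (6) and $\|H_ix\|^2\lesssim s_i(x)$ on $S$ we obtain
$$\ell(\kappa)=0,\quad\ell(x)=t,\quad\ell(v)=1-t,\quad\ell(\sigma)=1,\quad\ell(H_ix)\ge t,$$
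$$\ell(M_sx)\ge\tfrac12,\qquad2\ell(H_ix)\ge\ell(s_i),\qquad2\ell(w_i)\ge1+\ell(\lambda_i).\tag{12}$$

For each block $L$ with $\ell(L)<1$, there is $\zeta_L\in\mathcal C$ such that $L\zeta_L\ne0$ and all blocks of higher level vanish at $\zeta_L$. Otherwise Hoffman's bound would give
$$\|Lz\|\lesssim\sum_{\ell(L')>\ell(L)}\|L'z\|\qquad(z\in\mathcal C),$$
which fails along $z^\nu$.

*Step 2: shifting the levels.* Suppose (11) fails. Let $h$ be the first index with $t_h\in(0,t)\cup(1-t,1)$. By minimality, $t_0,\dots,t_h$ are distinct. None equals $0$ or $1/2$, since all later terms would be $0$. None equals $1-t$, since $t_j=1-t$ would give $j\ge1$ and $t_{h-j}=1-t_h$.

On the finite set formed by the levels, the number $1/2$ and $t_0,\dots,t_h$, define
$$\varphi(0)=0,\quad\varphi(1)=1,\quad\varphi(t_j)=t_j-2^j\eta\ \ (j\le h),\quad\varphi(b)=b+\eta\ \text{ otherwise}.$$
Take $\eta>0$ so small that $\varphi$ is strictly increasing and preserves those inequalities in (12) that are strict. Put $\ell'=\varphi\circ\ell$ and $t'=t-\eta$. Then $\ell'(x)=t'$ and $\ell'(v)=1-t'$. We claim that
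$$\ell'(M_sx)\ge\tfrac12,\qquad2\ell'(H_ix)\ge\ell'(s_i),\tag{13}$$
$$2\ell'(w_i)\ge1+\ell'(\lambda_i)\qquad\text{whenever }\ell(w_i)\le1-t.\tag{14}$$

The first inequality holds because $\varphi(\frac12)>\frac12$. For the other two, only the cases of equality in (12) need checking. In these cases the level $b$ on the left side lies in $[t,1-t]$, so $b\ne t_h$. If $b=t_j$ with $j<h$, the level on the right side is $t_{j+1}$, and equality persists. Otherwise the left side increases by $2\eta$ and the right side by at most $\eta$.

*Step 3: a new family of feasible points.* For small $\varepsilon>0$ put
$$z(\varepsilon)=\sum_{\ell(L)<1}\varepsilon^{\ell'(L)}\zeta_L\in\mathcal C.$$
Every block satisfies $\|Lz(\varepsilon)\|\lesssim\varepsilon^{\ell'(L)}$. The reverse inequality holds for those of the nonnegative blocks $\kappa,\lambda_i,s_i$ whose level is less than $1$. It also holds for the block $x$, after doubling $\zeta_x$ if necessary to prevent cancellation at level $t$. Divide by $\kappa\asymp1$, so that $\kappa=1$.

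By (13), $D_i(x)\le C(s_i(x)+\varepsilon)$ with a constant $C\geq1$. Replace $z$ by
$$C^{-1}z+(1-C^{-1})(0,\lambda^*,0,0,1)\in\mathcal C .$$
This multiplies $x,v,w$ by $C^{-1}$ and keeps the lower bounds on the $\lambda_i$. Now $c_i(x)\le\varepsilon$ for the nonaffine constraints active at $0$, and all other constraints hold for small $\varepsilon$. Moving $x$ towards the Slater point gives $\tilde x\in S$ with
$$\|\tilde x-x\|\lesssim\varepsilon,\qquad \|\tilde x\|\asymp\varepsilon^{t'}.$$
By (13) and $\ell'(\sigma)=1$,
$$\langle F(x),x\rangle=\sigma+\langle M_sx,x\rangle\lesssim\varepsilon.\tag{15}$$

*Step 4: the contradiction.* Apply Lemma 1 to $\tilde x$. It gives $y\in S$ with $\|y\|\lesssim\varepsilon^{t'}$ and
$$\langle F(\tilde x),\tilde x-y\rangle\ge\langle F(y),\tilde x-y\rangle\gtrsim\varepsilon^{t'/t}.\tag{16}$$
The equation of $\mathcal C$ and the inequalities $\langle g_i,y\rangle\le-D_i(y)$ give
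$$-\langle F(x),y\rangle\le\|v\|\|y\|+\sum\big(\langle w_i,y\rangle-\lambda_iD_i(y)\big).$$
Here $\|v\|\|y\|\lesssim\varepsilon$. If $\ell(w_i)>1-t$, then $\|w_i\|\|y\|\lesssim\varepsilon$ as well. Otherwise $\ell(\lambda_i)<1$ by (12). Since $w_i\in\operatorname{range}H_i$, the $i$-th term is then $\lesssim\|w_i\|^2/\lambda_i\lesssim\varepsilon$, by (14).

With (15) we get $\langle F(\tilde x),\tilde x-y\rangle\lesssim\varepsilon$. This contradicts (16) as $\varepsilon\to0$, because $t'<t$. So (11) holds.

*The symmetric case.* Suppose $M=M^T$ and $t$ is not a power of $1/2$. Now let $h$ be the first index with $2^ht>1/2$, and define $\varphi$ by the same formula. None of $t_0,\dots,t_h$ equals $1/2$, and $2\ell(H_ix)=\ell(s_i)$ forces $\ell(H_ix)\le\frac12<t_h$. Hence (13), Step 3 and (16) remain valid.

The convex function $f(x)=\langle F(0),x\rangle+\frac12\langle Mx,x\rangle$ has minimum $0$ on $S$. By (15),
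$$\langle F(y),\tilde x-y\rangle\le f(\tilde x)-f(y)\le f(\tilde x)\le\langle F(\tilde x),\tilde x\rangle\lesssim\varepsilon .$$
This again contradicts (16). ∎

**Lemma 7** Let $t\in(0,\frac12]$ be rational and satisfy (11). There is a problem of this section that satisfies Slater's condition and has best exponent $t/(1-t)$.

*Proof.* For $t=1/2$ take $F(x)=x$ on $\mathbb R$. Let $t<1/2$, and let $\mathcal A$ be the set of nonzero numbers $\min\{t_j,1-t_j\}$. It is a finite subset of $[t,\frac12]$ containing $t$. For $a\in\mathcal A$ with $a<\frac12$, the number $a'=\min\{2a,1-2a\}$ also belongs to $\mathcal A$.

The vector $x$ has a component $y_a$ for each $a\in\mathcal A$, and a component $z_a$ for each $a\in\mathcal A\cap(\frac14,\frac12)$. For each $a\in\mathcal A$ with $a<\frac12$ we impose the constraint
$$y_a^2\le s_a(x),\qquad s_a(x)=\begin{cases}y_{a'},&a\le\frac14,\\ z_a,&a>\frac14.\end{cases}$$
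All constraints are strict when all components equal $1/2$. Define a monotone linear mapping by
$$\langle F(x),\tilde x\rangle=y_{1/2}\,\tilde y_{1/2}+\sum_{1/4<a<1/2}\big(y_{a'}\tilde z_a-z_a\tilde y_{a'}\big).$$
Terms with index $1/2$ are omitted if $\frac12\notin\mathcal A$. The point $0$ is a solution.

*The exponent is admitted.* Let $x\in S$, let $v,\lambda$ satisfy (5), and let $r=\|v\|=r(x)$. Put $w_b=2\lambda_by_b$ for $b<\frac12$, and $w_{1/2}=y_{1/2}$. The components of $v$ belonging to $z_a$ and $y_b$ are
$$y_{a'}-\lambda_a\qquad\text{and}\qquad w_b-\sum_{a'=b,\ a\le1/4}\lambda_a-\sum_{a'=b,\ a>1/4}z_a .\tag{17}$$
All terms of the two sums are nonnegative. Complementarity gives
$$\langle v,x\rangle=y_{1/2}^2+\sum\lambda_ay_a^2 .$$

Take any $\varepsilon\in(0,1]$ with $r\|x\|\le\varepsilon$ and $r\le\varepsilon^{1-t}$. Then $r\le\varepsilon^{1-b}\le\varepsilon^b$ for all $b\in\mathcal A$. Let $\rho\ge1$ be the least number such that
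$$|y_b|\le\rho\varepsilon^b,\qquad |w_b|\le\rho\varepsilon^{1-b}\qquad(b\in\mathcal A).$$
Both for $a\le\frac14$ and for $\frac14<a<\frac12$, (17) gives
$$s_a(x)\le2\rho\varepsilon^{2a},\qquad\lambda_a\le2\rho\varepsilon^{1-2a}.$$
Consequently
$$y_a^2\le2\rho\varepsilon^{2a},\qquad w_a^2=4\lambda_a\cdot\lambda_ay_a^2\le8\rho\varepsilon^{2-2a},\qquad y_{1/2}^2=w_{1/2}^2\le\varepsilon .$$
So $\rho^2\le8\rho$, and $\|x\|\lesssim\varepsilon^t$.

If $r=0$, letting $\varepsilon\to0$ shows that the solution is unique. If $x$ is bounded and $r>0$ is small, the choice $\varepsilon=\max\{r\|x\|,r^{1/(1-t)}\}$ gives $\|x\|\lesssim r^{t/(1-t)}$. For $r$ bounded away from zero this estimate is trivial.

*No larger exponent is admitted.* Take the feasible point with $y_a=\varepsilon^a$ and $z_a=\varepsilon^{2a}$, and put $\lambda_a=\varepsilon^{1-2a}$. Consider the vector $\sum_{a<1/2}\lambda_a\nabla s_a-F(x)$. Its $z$-components vanish, and its $y_b$-component $\omega_b$ satisfies $|\omega_b|\le2\varepsilon^{1-b}$. If $\frac12\in\mathcal A$, then $\frac14\in\mathcal A$ and $\omega_{1/2}=\lambda_{1/4}-y_{1/2}=0$.

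Hence, for every $\tilde x\in S$,
$$-\langle F(x),\tilde x\rangle\le\sum_{a<1/2}(\omega_a\tilde y_a-\lambda_a\tilde y_a^2)\le\sum_{a<1/2}\frac{\omega_a^2}{4\lambda_a}\lesssim\varepsilon .$$
Also $\langle F(x),x\rangle\le\varepsilon$ and $\|x\|\ge\varepsilon^t$. If $\theta$ is admitted, Lemma 1 gives $\varepsilon^{t(1+1/\theta)}\lesssim\varepsilon$ as $\varepsilon\to0$. So $\theta\le t/(1-t)$. ∎

**Theorem 4** Consider the problems with a monotone affine mapping, convex quadratic or affine constraints, and a unique solution, in any dimension and with any number of constraints.

1) A number is the best exponent of such a problem if and only if it equals $p/q$, with integers $1\le p\le q$, and
$$2^jp\bmod(p+q)\ \in\ \{0\}\cup[p,q]\qquad\text{for all }j\ge0 .$$

2) A number is the best exponent of such a problem with symmetric $M$ if and only if it equals $1/(2^j-1)$ for some integer $j\ge1$.

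Among problems satisfying Slater's condition, the same statements hold for the best exponent $\theta\le 1$ in $e(x)\lesssim R(x,\Delta)^\theta$.

*Proof.* Best exponents are rational. For $\theta=p/q$ we have $t=p/(p+q)$, and the displayed condition is (11). So 1) follows from Lemmas 6 and 7. Part 2) follows from Lemma 6 and from Theorems 2 and 3 with all degrees equal to $2$. All the examples satisfy Slater's condition, so the last statement follows from Theorem 1. ∎

**Corollary 1** The six largest best exponents in Theorem 4, part 1), are $1,\frac12,\frac13,\frac14,\frac3{13},\frac3{14}$. In particular, a problem of this section that admits an exponent greater than $1/2$ admits the exponent $1$.

*Proof.* Every fraction $1/q$ satisfies the condition. For $3/13$ the residues are $3,6,12,8,0$. For $3/14$ they are $3,6,12,7,14,11,5,10$, repeated periodically.

The corresponding values of $t$ are $\frac12,\frac13,\frac14,\frac15,\frac3{16},\frac3{17}$. On the five open intervals between them, the respective numbers
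$$1-2t,\quad4t-1,\quad1-4t,\quad16t-3,\quad3-16t$$
lie in $(0,t)$. So (11) fails there. ∎

For example, Lemma 7 shows that the problem
$$F(x)=(0,0,x_4,-x_3,x_5),\qquad x_1^2\le x_2,\quad x_2^2\le x_3,\quad x_4^2\le x_5$$
has best exponent $3/13$. No convex quadratically constrained quadratic program with a unique solution has this best exponent.

## 5. Conclusion

Under (H), the optimal value of the trust region subproblem bounds the error on bounded subsets of the feasible set with the sharp exponent $1/(N-1)$. For a monotone affine mapping and $m$ convex quadratic constraints, the worst exponent is $1/(2^{m+1}-1)$, however many linear constraints are added. When the solution of such a problem is unique, the possible best exponents are given by the doubling condition (11), and those not of the form $1/(2^j-1)$ require a nonsymmetric mapping. We have not classified the exponents for nonunique solutions, and we make no claim about monotone polynomial mappings outside (H).

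## References

[1] F. Facchinei, J.S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems (Springer, New York, 2003).

[2] K. Taji, M. Fukushima, SIAM Journal on Optimization **6**, 704 (1996).

[3] W. Zhao, J. Huang, A global error bound for the feasible solution of variational inequality problems (2012).

[4] S.M. Robinson, Mathematical Programming Study **14**, 206 (1981).

[5] Z.Q. Luo, P. Tseng, SIAM Journal on Optimization **2**, 43 (1992).

[6] P. Tseng, Journal of Computational and Applied Mathematics **60**, 237 (1995).

[7] T. Wang, J.S. Pang, Optimization **31**, 1 (1994).

[8] G. Li, Mathematical Programming **137**, 37 (2013).

[9] J.M. Borwein, G. Li, L. Yao, SIAM Journal on Optimization **24**, 498 (2014).

[10] B.V. Dinh, T.S. Pham, Error bounds of regularized gap functions for polynomial variational inequalities, arXiv:2003.10327.

[11] A.J. Hoffman, Journal of Research of the National Bureau of Standards **49**, 263 (1952).

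[12] R.T. Rockafellar, Convex Analysis (Princeton University Press, Princeton, 1970).

[13] J. Bruna, A. Nagel, S. Wainger, Annals of Mathematics **127**, 333 (1988).

[14] O.L. Mangasarian, T.H. Shiau, Mathematical Programming **36**, 81 (1986).

[15] L. van den Dries, C. Miller, Duke Mathematical Journal **84**, 497 (1996).

[16] J.P. Allouche, M. Cosnard, Acta Mathematica Hungarica **91**, 325 (2001).

[17] X. Allamigeon, S. Gaubert, M. Skomra, Discrete and Computational Geometry **63**, 507 (2020).
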